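# Posterior Sampling Is Optimal for Pure Exploration in Arbitrary Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal sample complexity of fixed-confidence pure exploration has so far been matched one class of distributions at a time. For Pareto set identification (PSI), Kone, Jourdan and Kaufmann (2024) match it by posterior sampling when the rewards are Gaussian with a known common covariance. They ask about other classes and about correctness under structure. We treat all classes and structures at once. For any set of instances with rewards in $\mathbb R^d$ and any question with finitely many answers, we give a $\delta$-correct algorithm that only draws from posteriors and checks the answers of the draws. It attains the characteristic time of the *weak closure* of the alternative, and no algorithm that is almost everywhere continuous in the rewards does better. The closure cannot be dropped in general. It costs nothing for linear PSI with sub-Gaussian, bounded or heavy-tailed rewards, or with Gaussian rewards of unknown arm-specific covariances, so in these models the algorithm is optimal among all algorithms. For bounded rewards, a Bayesian bootstrap gives a bound at every confidence level, with the exact leading constant and a remainder that is linear in the characteristic time up to logarithms.

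## 1 INTRODUCTION

The change-of-measure lower bound for pure exploration can be written down for any class of reward distributions. Matching algorithms are far less general. Each new class has required its own divergence formula, deviation inequality and continuity analysis. For some of the most common assumptions, including sub-Gaussian rewards, we know of no matching algorithm even for best-arm identification.

Kone et al. (2024) proposed a stopping rule whose form does not depend on the class: draw many instances from a posterior, and stop when none of them contradicts the candidate answer. Their algorithm PSIPS is optimal for Gaussian rewards with one known covariance matrix. They leave two problems open. The first is to calibrate such a rule in structured models, which requires lower bounds on the posterior mass of the alternative. The second is to handle other classes, such as unknown covariances that vary across arms. We show that a rule of this form, with a suitable posterior, is correct and optimal with no assumption on the model.

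**Models and Questions.** An *instance* is a tuple $\nu=(\nu_a)_{a\in[K]}$ of probability laws on $\mathbb R^d$. A *model* $\mathcal M$ is any nonempty set of instances. A *question* is a finite set $\mathcal S$ of answers together with, for each $S\in\mathcal S$, the set $\mathrm{Alt}(S)\subseteq\mathcal M$ of instances at which $S$ is wrong. Several answers may be correct at one instance. We assume that no $\mathrm{Alt}(S)$ is empty, since otherwise no sample is needed.

**Pareto Set Identification.** In transductive linear PSI, each $\nu_a$ belongs to a class $\mathcal D$. The $K\times d$ matrix of means equals $\mathbf A\theta$, where $\mathbf A\in\mathbb R^{K\times h}$ is known and has rank $h$, and $\theta$ lies in a convex set $\Theta$. Given a finite set $\mathcal Z\subset\mathbb R^h$, the correct answer is the set of $z\in\mathcal Z$ for which $\theta^\top z$ is not Pareto dominated by any $\theta^\top z'$ with $z'\in\mathcal Z$.

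This answer depends only on the signs of the coordinates of the vectors $\theta^\top(z-z')$. PSI is therefore a *piecewise convex question on the means*: each $\mathrm{Alt}(S)$ consists of the instances in $\mathcal D^K$ whose mean matrix lies in a finite union of convex sets. Best-arm and top-$m$ identification are also of this type, as are their usual $\varepsilon$-relaxations.

**Identification Strategy.** In round $t$ an algorithm picks an arm $a_t$, possibly at random, and observes $X_t\sim\nu_{a_t}$. It stops after $\tau_\delta$ rounds and returns an answer. It is *$\delta$-correct* if, at every $\nu\in\mathcal M$, it stops with a wrong answer with probability at most $\delta$.

For a sequence of arms $\mathbf a=(a_1,\dots,a_t)$, let $\pi_{\mathbf a,S}(x_1,\dots,x_t)$ be the probability that the algorithm pulls $\mathbf a$ and then returns $S$ when it is fed the rewards $x_1,\dots,x_t$. The algorithm is *regular at $\nu$* if every $\pi_{\mathbf a,S}$ is continuous at $\nu_{a_1}\otimes\dots\otimes\nu_{a_t}$-almost every point. For example, a program that reads finitely many digits of the rewards is regular at $\nu$ whenever $\nu$ puts no mass on the rounding boundaries.

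**Notation.** We take $\delta\le1/e$ and write $L=\log(1/\delta)$, $\sigma=1+\log|\mathcal S|$ and $|n|=\sum_an_a$. The probability simplex is $\triangle_K$, and $\triangle_K^+$ is its subset of vectors with positive entries. Let $\overline{\mathcal X}=\mathbb R^d\cup\{\infty\}$ be the one-point compactification, with a fixed metric. The $K$-tuples of laws on $\overline{\mathcal X}$ form a compact metrizable space under weak convergence. We write $\overline{\mathrm{Alt}}(S)$ for the closure of $\mathrm{Alt}(S)$ in that space.

**Lower Bound.** The usual characteristic time and its closed version are defined by
$$
\frac1{T^\star(\nu)}=\max_{S}\sup_{w\in\triangle_K^+}\inf_{\kappa\in\mathrm{Alt}(S)}\sum_aw_a\mathrm{KL}(\nu_a,\kappa_a),\qquad
\frac1{\overline T(\nu)}=\max_{S}\sup_{w\in\triangle_K^+}\inf_{\kappa\in\overline{\mathrm{Alt}}(S)}\sum_aw_a\mathrm{KL}(\nu_a,\kappa_a).
$$
They satisfy $0\le T^\star\le\overline T\le\infty$.

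**Theorem 1.** *For every model, question and $\nu\in\mathcal M$, any family of $\delta$-correct algorithms satisfies $\liminf_{\delta\to0}\mathbb E_\nu[\tau_\delta]/L\ge T^\star(\nu)$. If the algorithms are regular at $\nu$, then $\liminf_{\delta\to0}\mathbb E_\nu[\tau_\delta]/L\ge\overline T(\nu)$.*

The first claim is essentially due to Garivier and Kaufmann (2016) and Degenne and Koolen (2019). The closure can make a real difference. Consider best-arm identification with two arms, each uniform on an unknown subset of $[0,1]$ of measure $1/2$. Then $T^\star=0$, yet every $\delta$-correct algorithm, regular or not, needs $(1-o(1))L/\log2$ samples (Appendix F).

### 1.1 Contributions

We propose the Unanimous Posterior Sampling (UPS) algorithm and prove three results about it.

1. UPS is $\delta$-correct and attains $\overline T(\nu)$ at every instance of every model, for every prior with full support (Theorem 2). With Theorem 1, this determines the asymptotic sample complexity of regular algorithms. The model need not be parametric, dominated, convex or compact.

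2. For piecewise convex questions on the means, $\overline T=T^\star$ for Gaussian rewards with unknown arm-specific covariances, and for sub-Gaussian, bounded and moment-bounded rewards (Theorem 3). This gives a correct and optimal posterior sampling algorithm for transductive linear PSI in all these classes.

3. For bounded rewards, UPS can use a Bayesian bootstrap, and it then satisfies a finite-confidence bound with leading term $T^\star(\nu)L$ (Theorem 4). The main tool is a two-sided comparison between the bootstrap density and the empirical likelihood, valid for every data set in every dimension (Lemma 2).

### 1.2 Related Work

Optimal sequential design goes back to Chernoff (1959). For one-parameter exponential families, it was settled for best-arm identification by Garivier and Kaufmann (2016) and for general questions by Degenne and Koolen (2019). Degenne et al. (2019) give finite-confidence bounds in that setting. Further results for scalar best-arm identification cover heavy tails (Agrawal et al., 2020), tail risks (Agrawal et al., 2021), bounded rewards (Jourdan et al., 2022) and unknown variances (Jourdan et al., 2023). PSI was introduced by Auer et al. (2016). Crepon et al. (2024) and Kone et al. (2024) give optimal algorithms for a known Gaussian covariance, and Das et al. (2025) study preference cones in exponential families.

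For a single stream of data, the role of the weak topology in testing is classical (Zeitouni and Gutman, 1991; Dembo and Peres, 1994; Genin and Kelly, 2017). Agrawal and Ramdas (2025) bound the stopping times of power-one tests, and Ram and Ramdas (2026) treat weakly compact nulls. These are the closest predecessors of Theorem 2. They involve no choice of arms.

Stopping by posterior draws appears in Wang and Zhu (2022), Kone et al. (2024) and Kone and Jamieson (2026). Our binned posterior is related to the coarsened posteriors of Miller and Dunson (2019). The split into a pilot and a verification phase follows Kiefer and Sacks (1963) and Karnin (2016).

The Bayesian bootstrap is due to Rubin (1981), and its asymptotic link with empirical likelihood is well known (Ganesh and O'Connell, 2000; Owen, 2001). Finite-sample tail bounds for scalar Dirichlet averages are given by Riou and Honda (2020) and Baudry et al. (2021). For one scalar mean and a fixed sample size, Vlassis and Thomas (2026) prove exact validity and Ming et al. (2026) prove efficiency. We also use the duality of Honda and Takemura (2010), and the portfolio argument of Blum and Kalai (1999) in the manner of Agrawal et al. (2021).

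## 2 UPS ALGORITHM

### 2.1 Two Posteriors

Let $\mathcal A$ be the finite family consisting of $\mathcal M$ and the sets $\mathrm{Alt}(S)$.

**Binned Posterior.** For each $k\ge1$, fix a continuous partition of unity $\varphi_1,\dots,\varphi_{B}$ on $\overline{\mathcal X}$, with $B=B_k$, whose supports are nonempty and have diameter at most $1/k$. Put
$$\psi_i=(1-1/k)\varphi_i+\frac1{kB},\qquad P[i]=\int\psi_i\,dP .$$

Let $\Pi$ be a prior on $\mathcal M$ for which the members of $\mathcal A$ are measurable. We say that it has *full support* if every nonempty relatively open subset of every $A\in\mathcal A$ has positive mass. Such a prior always exists, since we may charge a countable dense subset of each $A$. The binned posterior at level $k$ is
$$\Pi_t(d\kappa)\ \propto\ \prod_{s\le t}\prod_{i\le B}\kappa_{a_s}[i]^{\psi_i(X_s)}\ \Pi(d\kappa).$$

Let $U_k(\nu)$ be the set of $\kappa$ with $|\log(\kappa_a[i]/\nu_a[i])|<1/(2k^2)$ for all $a$ and $i$. The algorithm is given numbers $m_k>0$ such that
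$$\Pi(A\cap U_k(\nu))\ge m_k\qquad\text{for all }A\in\mathcal A,\ \nu\in A. \tag{1}$$
These numbers exist for every prior with full support. Indeed, the map $\kappa\mapsto(\log\kappa_a[i])_{a,i}$ is continuous and bounded. The image of $A$ is covered by finitely many open sup-norm balls of radius $1/(4k^2)$ centered in that image. Their preimages in $A$ have positive mass, and each $U_k(\nu)$ contains one of them.

**Bootstrap Posterior.** For bounded rewards no binning is needed. We use the following setting.

*Assumption B.* The class $\mathcal D$ consists of all laws on $[0,1]^d$, and membership in each $A\in\mathcal A$ depends only on the mean matrix. Viewed as a set of mean matrices, each $A$ is a finite union of convex subsets of one convex set $\mathcal C\subseteq(0,1)^{K\times d}$. For a known $\vartheta\in(0,1/2]$, each of these subsets meets $[\vartheta,1-\vartheta]^{K\times d}$ and has volume at least $\vartheta^{Kd}$. Volume is measured in the affine hull of $\mathcal C$ and normalized by $\mathrm{vol}(\mathcal C)=1$.

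Transductive linear PSI satisfies Assumption B once we remove the tie hyperplanes that do not contain $\mathcal C$. The convex subsets are then the chambers of the arrangement. In unstructured PSI they have volume $(K!)^{-d}$, and we may take $\vartheta=1/(K+1)$.

Given rewards $x_1,\dots,x_n$ of one arm, a bootstrap draw of its mean is $D_0U+\sum_jD_jx_j$. Here $D\sim\mathrm{Dir}(d+1,1,\dots,1)$, and $U$ is independent and uniform on the cube. Write $\tilde x=(x,\mathbf 1-x)\in\mathbb R_+^{2d}$. The factor $D_0^d$ in the Dirichlet density cancels the density $D_0^{-d}$ of $D_0U$, so the draw has density $\binom{n+d}{d}V(\lambda)$, where
$$V(\lambda)=n!\,\mathrm{Leb}(F(\lambda)),\qquad F(\lambda)=\Big\{q\in\mathbb R_+^n:\ \sum_jq_j\tilde x_j\le\tilde\lambda\Big\}.$$
For $n=0$ we set $V=1$. The bootstrap posterior has density proportional to $\prod_aV_a(\lambda_a)$ on $\mathcal M$. In the unstructured case it is sampled by reweighting each arm independently.

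### 2.2 The Stopping Rule

**Correctness.** Both posteriors satisfy an anti-concentration bound of the kind that Kone et al. (2024) ask for.

**Lemma 1.** *Let $t\ge1$ observations be collected from $\nu\in\mathcal M$ by any sampling rule, and let $x>0$. With probability at least $1-e^{-x}$, every answer $S$ that is wrong at $\nu$ satisfies $\Pi_t(\mathrm{Alt}(S))\ge e^{-x-r(t)}$, where*
$$r(t)=\log\frac1{m_k}+\frac t{2k^2}\quad\text{(binned)},\qquad r(t)=8Kd\log\frac{t+1}{\vartheta}\quad\text{(bootstrap)}.$$

Put $x_t=\log(4t^2/\delta)$. Consider the rule that makes $\lceil(x_t+\sigma)e^{x_t+r(t)}\rceil$ posterior draws at time $t$ and stops if some answer is correct for all of them. By Lemma 1 it errs at time $t$ with probability at most $2e^{-x_t}$. It is therefore $\delta$-correct for every sampling rule, without any inflation of the posterior.

### 2.3 The Sampling Rule

The same unanimity test also finds the allocation. UPS looks for the smallest subsample of a pilot that passes the test with a small budget of draws, and then collects a scaled-up copy of that subsample.

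It runs in stages $j=1,2,\dots$, each using fresh data. A stage has a pilot size $p$, an accuracy $\varepsilon$ and a level $\ell$. These determine
$$y=2\log(8KL\sigma p),\qquad\rho=\Big\lceil\frac{L+3y}{(1-7\varepsilon)\ell}\Big\rceil,\qquad M=\big\lceil e^{L+2y+\varepsilon\rho\ell}\big\rceil. \tag{2}$$
Let $\mathcal N$ be the set of vectors $n$ of $K$ positive integers with $|n|\le p$.

> **Algorithm 1: one stage of UPS**
>
> 1. *Pilot.* Pull each arm $p$ times.
> 2. *Selection.* For each $n\in\mathcal N$, make $\lceil e^\ell\rceil$ draws from the posterior given the first $n_a$ pilot rewards of each arm $a$. Call $(n,S)$ *unanimous* if none of these draws lies in $\mathrm{Alt}(S)$. If no pair is unanimous, end the stage. Otherwise select a unanimous pair with the smallest $|n|$, breaking ties in a fixed order.
> 3. *Certification.* Pull each arm $a$ another $\rho n_a$ times. Make $M$ draws from the posterior given these new rewards only. If none lies in $\mathrm{Alt}(S)$, stop and return $S$.

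**Tuning.** With the binned posterior, stage $j$ uses $p=2^j\lceil\sqrt L\rceil$ and the largest $k\ge14$ such that
$$\log\frac1{m_k}+KB_k\log(kB_k)\sqrt{2p\big(y+\log(2KB_kp)\big)}\ \le\ \frac p{2k^2}. \tag{3}$$
It sets $\varepsilon=1/k$ and $\ell=p/k$. The stage is skipped if no such $k$ exists.

With the bootstrap posterior, stage $j$ uses
$$p=2^j,\qquad\varepsilon=\min\Big\{\frac1{14},\Big(\frac{K^2d}L\Big)^{1/3}\Big\},\qquad\ell=\frac{100Kd\,b^2}{\varepsilon^2},\qquad\text{where } b=y+\log\frac1\vartheta. \tag{4}$$

**Computational Cost.** UPS computes no divergence and solves no optimization problem over the alternative. At a fixed instance with $\overline T(\nu)<\infty$, it makes $\delta^{-1-o(1)}$ draws with probability tending to one. This is the exponent of the budget of PSIPS. The $o(1)$ term hides a dependence on the dimension that is at least exponential.

## 3 THEORETICAL GUARANTEES

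**Expected Sample Complexity.** The main result has no hypothesis on the model.

**Theorem 2.** *For every model, every question and every prior with full support, UPS with the binned posterior is $\delta$-correct and is regular at every instance. For every $\nu\in\mathcal M$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\log(1/\delta)}=\overline T(\nu).$$

**Classes of Distributions.** In the usual classes the closure costs nothing.

**Theorem 3.** *Consider a piecewise convex question on the means, such as transductive linear PSI. Let $\mathcal D$ be one of the following classes:*

- *(a) all nondegenerate Gaussian laws, or those with a given covariance $\Sigma\succ0$;*
- *(b) all laws on $[0,1]^d$;*
- *(c) all laws with $\mathbb E\|X\|^{1+\alpha}\le R$, for given $\alpha,R>0$;*
- *(d) all laws with $\mathbb E\,e^{u^\top(X-\mathbb EX)}\le e^{u^\top\Sigma u/2}$ for every $u$, for a given $\Sigma\succ0$.*

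*Then $\overline T=T^\star$ on $\mathcal M$. Hence UPS is asymptotically optimal among all $\delta$-correct algorithms.*

In class (d), Kone et al. (2024) prove the upper bound given by the Gaussian characteristic time. The optimal constant is never larger, because the Donsker–Varadhan formula gives $\mathrm{KL}(P,Q)\ge\frac12\|\mathbb E_PX-\mathbb E_QX\|^2_{\Sigma^{-1}}$ for $Q$ in the class.

It can be much smaller. Take two deterministic scalar arms with a small gap $\Delta$, and $\Sigma=1$. An alternative moves one mean by at least $\Delta/2$. If it moves a mass $q$ off the atom, sub-Gaussianity forces $(1-q)\Delta/2\le q\sqrt{2\log(1/q)}$, and the divergence is at least $q$. So $T^\star=O(\Delta^{-1}\sqrt{\log(1/\Delta)})$, compared with the Gaussian value $8/\Delta^2$.

**Finite Confidence.** For bounded rewards the convergence is quantitative.

**Theorem 4.** *Under Assumption B, UPS with the bootstrap posterior is $\delta$-correct. There is a universal constant $C$ such that, for every $\nu\in\mathcal M$ and every $\delta\le1/e$,*
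$$\mathbb E_\nu[\tau_\delta]\le T^\star(\nu)\Big[L+C\,\Xi^2\big((K^2d)^{1/3}L^{2/3}+K^2d\big)\Big],\qquad\Xi=\log\frac{KdL\sigma(2+T^\star(\nu))}{\vartheta}.$$

The instance enters this bound only through $T^\star(\nu)$. No minimal gap, minimal optimal weight or condition number appears, and the covariances may be singular.

The proof rests on the next lemma. For a law $P$ on the cube, let $\mathcal K(P,\lambda)$ be the infimum of $\mathrm{KL}(P,Q)$ over laws $Q$ on the cube with mean $\lambda$.

**Lemma 2.** *For all $n\ge1$, all $x_1,\dots,x_n\in[0,1]^d$ with empirical law $\widehat P$, and all $\lambda\in(0,1)^d$,*
$$n^{-2(d+1)}e^{-n\mathcal K(\widehat P,\lambda)}\ \le\ V(\lambda)\ \le\ e^{-n\mathcal K(\widehat P,\lambda)}.$$

### 3.1 Proof Sketches

With $n_a$ observations of each arm $a$, the posterior mass of $\mathrm{Alt}(S)$ is close to $e^{-\Phi_S(n)}$ on the exponential scale. Here $\Phi_S(n)$ is the smallest $n$-weighted divergence from $\nu$ to $\mathrm{Alt}(S)$. A pair $(n,S)$ is therefore unanimous roughly when $\Phi_S(n)\ge\ell$. Since $\Phi_S$ is homogeneous, the smallest such $n$ has size about $\ell$ times the characteristic time, and its proportions are nearly optimal. Multiplying it by $\rho\approx L/\ell$ gives a sample that passes the final test.

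For the binned posterior, $\Phi_S$ uses a binned divergence. Compactness and lower semicontinuity show that, as the bins shrink, this divergence recovers the Kullback–Leibler distance to the closure of the alternative. In the other direction, the portmanteau theorem transfers the error guarantee of a regular algorithm from $\mathrm{Alt}(S)$ to that same closure.

## 4 PERSPECTIVES

For finitely many arms and answers, the closed characteristic time is the exact asymptotic sample complexity of regular algorithms, and unanimity of posterior draws is enough to attain it.

These results are statistical. UPS differs from PSIPS in its posterior and its sampling rule, and we do not claim that its budgets are practical. Theorem 2 also gives no rate of convergence. It would be useful to have analogues of Theorem 4 for unbounded classes, and to know whether its remainder $L^{2/3}$ can be lowered to $\sqrt L$.

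### References

- S. Agrawal, S. Juneja and P. Glynn (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- S. Agrawal, W. Koolen and S. Juneja (2021). Optimal best-arm identification methods for tail-risk measures. *NeurIPS*.
- S. Agrawal and A. Ramdas (2025). On stopping times of power-one sequential tests: tight lower and upper bounds. Preprint.
- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- D. Baudry, P. Saux and O.-A. Maillard (2021). From optimality to robustness: Dirichlet sampling strategies in stochastic bandits. arXiv:2111.09724.
- A. Blum and A. Kalai (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.*
- é. crepon, A. Garivier and W. Koolen (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*.
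- U. Das, A. Shukla and D. Basu (2025). FraPPE: fast and efficient preference-based pure exploration. arXiv:2508.16487.
- R. Degenne and W. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- R. Degenne, W. Koolen and P. Ménard (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- A. Dembo and Y. Peres (1994). A topological criterion for hypothesis testing. *Ann. Statist.*
- A. Ganesh and N. O'Connell (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli*.
- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- K. Genin and K. Kelly (2017). The topology of statistical verifiability. *TARK*.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann (2022). Top Two algorithms revisited. *NeurIPS*.
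- M. Jourdan, R. Degenne and E. Kaufmann (2023). Dealing with unknown variances in best-arm identification. *ALT*.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- J. Kiefer and J. Sacks (1963). Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*
- C. Kone and K. Jamieson (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.
- C. Kone, M. Jourdan and E. Kaufmann (2024). Pareto set identification with posterior sampling. arXiv:2411.04939.
- J. Miller and D. Dunson (2019). Robust Bayesian inference via coarsening. *JASA*.
- J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
- A. Owen (2001). *Empirical Likelihood*. Chapman and Hall.
- E. Posner (1975). Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*.
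- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- A. Ram and A. Ramdas (2026). Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. Preprint.
- C. Riou and J. Honda (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- D. Rubin (1981). The Bayesian bootstrap. *Ann. Statist.*
- N. Vlassis and P. Thomas (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
- S. Wang and J. Zhu (2022). Thompson sampling for (combinatorial) pure exploration. *ICML*.
- O. Zeitouni and M. Gutman (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inf. Theory*.

## A OUTLINE

Appendix B studies the bootstrap posterior and proves Lemma 2. Appendix C proves Lemma 1 and the correctness of UPS. Appendix D relates posterior masses to divergences. Appendix E proves Theorems 2 and 4, Appendix F proves Theorem 1, and Appendix G proves Theorem 3.

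Both tunings satisfy
$$\varepsilon\le\tfrac1{14},\qquad\varepsilon\ell\ge y,\qquad\rho\le2L,\qquad e^y\ge\max\{L+y,\ \ y+K\log p+\sigma,\ \ 2Lp+1,\ \ 2Kp\}. \tag{5}$$
For the binned tuning, (3) gives $\sqrt{2py}\le p/(2k^2)$, hence $\varepsilon\ell=p/k^2\ge y$. The bound on $\rho$ follows from $\rho\le1+2L/\ell+6\varepsilon$ and $\ell\ge14$. The rest is immediate from (2) and (4).

## B THE BOOTSTRAP POSTERIOR

For $\lambda\in(0,1)^d$, let $\mathcal F(\lambda)$ be the set of affine functions $f$ that are nonnegative on the cube and satisfy $f(\lambda)=1$. If $\lambda\in[c,1-c]^d$, then for each $x$ in the cube we can write $\lambda=cx+(1-c)x'$ with $x'$ in the cube. Hence
$$f\le1/c\quad\text{on the cube, for all }f\in\mathcal F(\lambda). \tag{6}$$
So $\mathcal F(\lambda)$ is a compact convex set of dimension $d$.

**Lemma 3.** *We have $\mathcal K(P,\lambda)=\max_{f\in\mathcal F(\lambda)}\mathbb E_P\log f$. A maximizer $f$ satisfies $\mathbb E_P[h/f]\le h(\lambda)$ for every affine $h$ that is nonnegative on the cube.*

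*Proof.* The objective is upper semicontinuous and vanishes at $f=1$. So a maximizer $f$ exists, and it is positive $P$-almost surely. For $h\in\mathcal F(\lambda)$, optimality gives $s^{-1}\mathbb E_P\log(1-s+sh/f)\le0$. Monotone convergence as $s\downarrow0$ yields $\mathbb E_P[h/f]\le1$. Scaling gives the second claim.

Put $m=1-\mathbb E_P[1/f]$ and $v=\lambda-\mathbb E_P[X/f]$. Taking for $h$ the coordinates of $\tilde x$ shows that $0\le v\le m\mathbf 1$. Thus $Q=P/f+m\delta_{v/m}$, with the atom omitted if $m=0$, is a law on the cube with mean $\lambda$. It satisfies $\mathrm{KL}(P,Q)\le\mathbb E_P\log f$. Conversely, every law $Q$ on the cube with mean $\lambda$ satisfies $\mathbb E_P\log f\le\mathrm{KL}(P,Q)+\log\mathbb E_Qf=\mathrm{KL}(P,Q)$. ∎

*Proof of Lemma 2.* Let $f$ be a maximizer for $\widehat P$. Each $q\in F(\lambda)$ can be completed by one atom into a law on the cube with mean $\lambda$, so $\sum_jq_jf(x_j)\le f(\lambda)=1$. Hence $F(\lambda)$ lies in a simplex of volume
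$$\frac1{n!\prod_jf(x_j)}=\frac{e^{-n\mathcal K(\widehat P,\lambda)}}{n!}.$$
This proves the upper bound.

Now let $q$ be uniform on that simplex, and put $Z=\sum_jq_j\tilde x_j$. We must show that $\mathbb P(Z\le\tilde\lambda)\ge n^{-2(d+1)}$. Lemma 3 gives $\sum_j\tilde x_j/f(x_j)\le n\tilde\lambda$. Each $q_jf(x_j)$ is at most $1$ and has mean $1/(n+1)$. Therefore
$$Z\le n\tilde\lambda\qquad\text{and}\qquad\mathbb EZ\le\frac n{n+1}\tilde\lambda .$$
Let $\Omega$ be the support of $Z$ and let $s=n^{-2}$. Since $(1-s)\frac n{n+1}+sn=1$, every point of $(1-s)\mathbb EZ+s\Omega$ is at most $\tilde\lambda$.

The set $\Omega$ is a convex body of some dimension $r\le d+1$. As a linear image of a uniform law on a convex body, $Z$ has a log-concave density $g$ on $\Omega$ (Prékopa, 1973). Hence
$$\mathbb P(Z\le\tilde\lambda)\ \ge\ s^r\int_\Omega g\big((1-s)\mathbb EZ+sz\big)\,dz\ \ge\ s^r\,\mathbb E\Big[\Big(\frac{g(\mathbb EZ)}{g(Z)}\Big)^{1-s}\Big]\ \ge\ s^r .$$
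The last step uses Jensen's inequality twice, first for the exponential and then in the form $\mathbb E\log g(Z)\le\log g(\mathbb EZ)$. ∎

**Lemma 4.** *Suppose Assumption B holds. Let $u\ge2$, $b=\log(u/\vartheta)$, $|N|\le u-1$ and $A\in\mathcal A$. For laws $P_a$ on the cube, put $I(\lambda)=\sum_aN_a\mathcal K(P_a,\lambda_a)$.*

*(a) The infimum of $I$ over $A\cap[e^{-b},1-e^{-b}]^{K\times d}$ is at most $\inf_AI+1$.*

*(b) If each $P_a$ is the empirical law of $N_a$ rewards, then*
$$0\ \le\ -\log\int_A\prod_aV_a(\lambda_a)\,d\mathrm{vol}(\lambda)-\inf_AI\ \le\ 6Kdb .$$

*Proof.* Take $\lambda\in A$, and let $C_0$ be a convex piece of $A$ containing it. For $x\in C_0$, put $\lambda'=(1-1/u)\lambda+x/u\in C_0$. Mixing with a point mass at $x_a$ shows that $\mathcal K(P_a,\lambda'_a)\le\mathcal K(P_a,\lambda_a)-\log(1-1/u)$. Hence $I(\lambda')\le I(\lambda)+1$. Choosing $x\in[\vartheta,1-\vartheta]^{K\times d}$ proves (a).

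As $x$ ranges over $C_0$, the points $\lambda'$ fill a volume of at least $(\vartheta/u)^{Kd}$. By Lemma 2, the integral in (b) is at least $(\vartheta/u)^{Kd}u^{-2K(d+1)}e^{-I(\lambda)-1}$ and at most $e^{-\inf_AI}$. Since $b\ge1$, this proves (b). ∎

## C CORRECTNESS OF THE STOPPING RULE

*Proof of Lemma 1.* For the binned posterior, put
$$\Lambda_t(\kappa)=\prod_{s\le t}\prod_i\big(\kappa_{a_s}[i]/\nu_{a_s}[i]\big)^{\psi_i(X_s)}.$$
By the AM–GM inequality, the $s$-th factor is at most $\sum_i\psi_i(X_s)\kappa_{a_s}[i]/\nu_{a_s}[i]$, whose conditional mean is $1$. By Markov's inequality, $\int\Lambda_t\,d\Pi\le e^x$ with probability at least $1-e^{-x}$. If $S$ is wrong at $\nu$, then (1) gives $\int_{\mathrm{Alt}(S)}\Lambda_t\,d\Pi\ge m_ke^{-t/(2k^2)}$. Dividing these two bounds proves the claim.

For the bootstrap posterior, let $\mu$ be the mean matrix of $\nu$. Let $u=t+1$, and let $b$ and $I$ be as in Lemma 4(b). Define
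$$W_a=\int_{\mathcal F(\mu_a)}\ \prod_{s\le t:\,a_s=a}f(X_s)\,df,$$
where $df$ is the uniform probability measure. As a process in $t$, $\prod_aW_a$ is a martingale with mean $1$.

Let $f^\star$ maximize the integrand. The set $(1-1/u)f^\star+\mathcal F(\mu_a)/u$ has measure $u^{-d}$, and on it the integrand is at least $1/e$ times its maximum. By Lemma 3, $\prod_aW_a\ge(eu^d)^{-K}e^{I(\mu)}$. Thus $I(\mu)\le x+2Kdb$ with probability at least $1-e^{-x}$.

By Lemma 4(b), the normalizing constant of the posterior is at most $1$. If $\mu\in\mathrm{Alt}(S)$, the same lemma gives $\Pi_t(\mathrm{Alt}(S))\ge e^{-I(\mu)-6Kdb}$. ∎

**Lemma 5.** *UPS is $\delta$-correct with either posterior. With the binned posterior it is regular at every instance.*

*Proof.* Both tunings give $r(\rho p)\le\varepsilon\rho\ell$, by (3) in one case and by (4) and (5) in the other. Condition on everything before a certification step, and suppose that the selected $S$ is wrong. Apply Lemma 1 with $x=L+y$. Except with probability $\delta e^{-y}$, the posterior mass of $\mathrm{Alt}(S)$ is at least $e^y/M$. In that case all $M$ draws miss it with probability at most $\exp(-e^y)\le\delta e^{-y}$. The total error probability is at most $\sum_j2\delta e^{-y_j}\le\delta$, since $p_j\ge2^j$.

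The binned posterior mass of any fixed measurable set is continuous in the rewards. Each $\pi_{\mathbf a,S}$ is a polynomial in finitely many such masses, so it is continuous. ∎

## D CONCENTRATION RESULTS

Fix $\nu\in\mathcal M$ and a stage. Take an i.i.d. stream $(X_{a,m})_{m\ge1}$ for each arm. Let $H_S(N)$ be minus the logarithm of the posterior mass of $\mathrm{Alt}(S)$ given the first $N_a$ rewards of each arm $a$. For $A\in\mathcal A$, define
$$\Phi_A(N)=\inf_{\kappa\in A}\sum_aN_aD(\nu_a,\kappa_a),\qquad\Phi_S=\Phi_{\mathrm{Alt}(S)}.$$
For the bootstrap posterior $D=\mathrm{KL}$. For the binned posterior $D=D_k$, where $D_k(P,Q)=\sum_iP[i]\log(P[i]/Q[i])$. Each $\Phi_A$ is nondecreasing and positively homogeneous, and $\Phi_{\mathcal M}=0$.

**Lemma 6.** *Let $s\in\{1,\rho\}$. With probability at least $1-e^{-y}$, for all $n\in\mathcal N$ and all $S$,*
$$(1-\varepsilon)\Phi_S(n)-\varepsilon\ell\ \le\ H_S(sn)/s\ \le\ (1+2\varepsilon)\Phi_S(n)+\varepsilon\ell .$$

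*Proof for the binned posterior.* Write $N=sn$, $G=\log(kB)$ and $z=y+\log(2KBp)$. Each $N_a$ takes at most $p$ values. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-y}$,
$$\Big|\sum_{m\le N_a}\psi_i(X_{a,m})-N_a\nu_a[i]\Big|\le\sqrt{spz/2}\qquad\text{for all }a,i,n.$$
Let $\Lambda$ be the ratio defined in Appendix C, computed on these rewards. Since $|\log(\kappa_a[i]/\nu_a[i])|\le G$, on this event every $\kappa$ satisfies
$$\Big|\log\Lambda(\kappa)+\sum_aN_aD_k(\nu_a,\kappa_a)\Big|\le e_1,\qquad e_1=KBG\sqrt{spz/2}.$$

Apply (1) around a near-minimizer in the definition of $\Phi_A(N)$. For each $A\in\mathcal A$ this gives
$$-e_1\ \le\ -\log\int_A\Lambda\,d\Pi-\Phi_A(N)\ \le\ e_1+\log\frac1{m_k}+\frac{sp}{2k^2}.$$
Subtract the case $A=\mathcal M$ from the case $A=\mathrm{Alt}(S)$ and use (3). We get $|H_S(N)-\Phi_S(N)|\le sp/k^2=s\varepsilon\ell$. ∎

*Proof for the bootstrap posterior.* Put $u=e^y$, so that $b=\log(u/\vartheta)$. By (5), $N=sn$ satisfies $|N|\le u-1$. Let $\eta=\varepsilon/(3b)$ and $z=10bd$. Let $\mathcal G$ be the set of affine functions with values in $[1/u,e^b]$ on the cube.

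*Step 1: a uniform deviation bound.* Fix an arm $a$, a size $N_a$ and $g\in\mathcal G$. Put $Y=\log g(X)\in[-b,b]$. For $|v|\le1/2$ we have $e^{v-v^2}\le1+v$ and $e^{-v}\le1-v+v^2$. Apply these to $v=\eta Y$ and use Markov's inequality. Let $(P',P'')$ be the true and empirical laws of the arm, in either order. With probability at least $1-e^{-z}$,
$$N_a\big(\mathbb E_{P'}Y-\eta\,\mathbb E_{P'}Y^2\big)\le N_a\mathbb E_{P''}Y+z/\eta. \tag{7}$$

The set $\mathcal G$ contains a $u^{-2}$-net for the sup norm of size at most $(3e^bu^2)^{d+1}\le e^{8bd}$. Moving $g$ by $u^{-2}$ changes $Y$ by at most $1/u$. So (7), with $3$ added to its right side, holds simultaneously for all $g$, $a$, $N_a$ and both orders, except with probability $2Kp\,e^{8bd-z}\le e^{-y}$. We work on this event.

*Step 2: comparison of divergences.* Let $\lambda\in[e^{-b},1-e^{-b}]^d$, and let $f$ be a maximizer in Lemma 3 for $P'$. By (6), the function $g=(1-1/u)f+1/u$ lies in $\mathcal G\cap\mathcal F(\lambda)$. It satisfies $N_a\mathbb E_{P'}Y\ge N_a\mathcal K(P',\lambda)-1$. By convexity, it also satisfies $\mathbb E_{P'}[1/g]\le1$.

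The elementary inequality $v^2\le(2+b)(v+e^{-v}-1)$, valid for $v\le b$, now gives $\mathbb E_{P'}Y^2\le3b\,\mathbb E_{P'}Y$. Moreover $\mathbb E_{P''}Y\le\mathcal K(P'',\lambda)$. Substituting in (7),
$$(1-\varepsilon)N_a\mathcal K(P',\lambda)\le N_a\mathcal K(P'',\lambda)+31\,db^2/\varepsilon .$$

*Step 3: conclusion.* Let $\widehat\Phi_A$ be the infimum over $A$ of the empirical function $I$ in Lemma 4(b). Sum the last inequality over the arms and use Lemma 4(a). With $e_2=32Kdb^2/\varepsilon$,
$$(1-\varepsilon)\Phi_A(N)\le\widehat\Phi_A+e_2,\qquad(1-\varepsilon)\widehat\Phi_A\le\Phi_A(N)+e_2 .$$
In particular $0\le\widehat\Phi_{\mathcal M}\le2e_2$. By Lemma 4(b), $H_S(N)$ is within $6Kdb$ of $\widehat\Phi_{\mathrm{Alt}(S)}-\widehat\Phi_{\mathcal M}$. The claim follows from $1/(1-\varepsilon)\le1+2\varepsilon$ and $3e_2+6Kdb\le\varepsilon\ell$. ∎

## E EXPECTED SAMPLE COMPLEXITY

Say that a number $T$ *suits* a stage if $K\le\varepsilon T\ell$ and $\Phi_{S^\circ}(w)\ge1/T$ for some $S^\circ\in\mathcal S$ and $w\in\triangle_K^+$.

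**Lemma 7.** *Suppose that $T$ suits a stage. Then, with probability at least $1-7e^{-y}$, both of the following hold.*

*(i) If the stage selects a pair, then the algorithm stops in this stage, and the certification step uses at most $T((1+24\varepsilon)L+2\ell)$ samples.*

*(ii) If $p\ge2T\ell$, then the stage selects a pair.*

*Proof.* Assume the conclusion of Lemma 6 for the pilot streams ($s=1$) and for the certification streams ($s=\rho$). This fails with probability at most $2e^{-y}$.

Put $n^\circ_a=\lceil(1+4\varepsilon)T\ell w_a\rceil$. Then $|n^\circ|\le(1+5\varepsilon)T\ell\le2T\ell$ and $\Phi_{S^\circ}(n^\circ)\ge(1+4\varepsilon)\ell$. If $n^\circ\in\mathcal N$, then
$$H_{S^\circ}(n^\circ)\ge(1-\varepsilon)(1+4\varepsilon)\ell-\varepsilon\ell\ge(1+\varepsilon)\ell .$$
In that case $(n^\circ,S^\circ)$ is unanimous except with probability $2e^{-\varepsilon\ell}\le2e^{-y}$. This proves (ii). It also shows that any selected $n$ has $|n|\le|n^\circ|$, because if $n^\circ\notin\mathcal N$ then $|n|\le p<|n^\circ|$.

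A pair with $H_S(n)<(1-\varepsilon)\ell$ is unanimous with probability at most $\exp(-e^{\varepsilon\ell})$. There are at most $p^K|\mathcal S|$ pairs. By (5), no such pair is unanimous, except with probability $e^{-y}$. A selected pair then satisfies
$$\Phi_S(n)\ge\frac{1-2\varepsilon}{1+2\varepsilon}\,\ell\ge(1-4\varepsilon)\ell .$$
On the certification sample it follows that
$$H_S(\rho n)\ge(1-6\varepsilon)\rho\ell\ge L+3y+\varepsilon\rho\ell .$$
So all $M$ draws miss $\mathrm{Alt}(S)$, except with probability $2e^{-y}$. Finally, by (5),
$$\rho|n|\le(1+5\varepsilon)T\big((1+14\varepsilon)(L+3y)+\ell\big)\le T\big((1+24\varepsilon)L+2\ell\big).\qquad∎$$

**Lemma 8.** *Suppose that no stage is skipped, that $T$ suits every stage, and that $p_j\ge2T\ell_j$ for all $j\ge J$. Then*
$$\mathbb E_\nu[\tau_\delta]\le2Kp_J+\max_{j\le J}T\big((1+24\varepsilon_j)L+2\ell_j\big)+1 .$$

*Proof.* Call a stage *bad* if it is run and the conclusion of Lemma 7 fails. The pilots of stages $1,\dots,J$ use at most $2Kp_J$ samples. Among these stages, at most one that is not bad performs a certification, because the algorithm then stops.

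Every other sample belongs to a bad stage or to a stage $j>J$, and a stage $j>J$ is run only if stage $j-1$ is bad. Stage $j$ uses at most $(K+\rho_j)p_j\le3KLp_j$ samples. Since $p_{j+1}=2p_j$, the expected number of these other samples is at most
$$\sum_j7e^{-y_j}\cdot9KLp_j\le\sum_j1/p_j\le1.\qquad∎$$

**Lemma 9.** *If $T>\overline T(\nu)$, there are $S$, $w\in\triangle_K^+$ and $k_0$ such that $\inf_{\kappa\in\mathrm{Alt}(S)}\sum_aw_aD_k(\nu_a,\kappa_a)\ge1/T$ for all $k\ge k_0$.*

*Proof.* Choose $S$ and $w\in\triangle_K^+$ with $\inf_{\kappa\in\overline{\mathrm{Alt}}(S)}\sum_aw_a\mathrm{KL}(\nu_a,\kappa_a)>1/T$. Suppose the claim fails. Then for infinitely many $k$ there is $\kappa^k\in\mathrm{Alt}(S)$ with $\sum_aw_aD_k(\nu_a,\kappa^k_a)<1/T$. By compactness, we may assume that $\kappa^k\to\kappa\in\overline{\mathrm{Alt}}(S)$.

Pick a point $z_i$ in the support of each $\varphi_i$, and put $R_kP=\sum_iP[i]\delta_{z_i}$. Let $g$ be continuous on $\overline{\mathcal X}$, with modulus of continuity $\omega_g$. Uniformly in $P$,
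$$\Big|\int g\,d(R_kP)-\int g\,dP\Big|\le\omega_g(1/k)+2\|g\|_\infty/k .$$
Hence $R_k\nu_a\to\nu_a$ and $R_k\kappa_a^k\to\kappa_a$ weakly.

By data processing, $\mathrm{KL}(R_kP,R_kQ)\le D_k(P,Q)$. The Kullback–Leibler divergence is jointly lower semicontinuous for weak convergence (Posner, 1975). Therefore $\sum_aw_a\mathrm{KL}(\nu_a,\kappa_a)\le1/T$, a contradiction. ∎

*Proof of Theorem 2.* Lemma 5 gives correctness and regularity, and Theorem 1 then gives the lower bound. For the upper bound we may assume $\overline T(\nu)<\infty$. Fix $T>\overline T(\nu)$.

In every stage $L\le p^2$, so $y\le2\log(8K\sigma p^3)$. For each fixed $k$, condition (3) therefore holds as soon as $p$ is large enough. Since $p_j\ge\sqrt L$, we get $\inf_jk_j\to\infty$ as $\delta\to0$. Also $\varepsilon_j\ell_j\ge y_j\ge2\log L\to\infty$.

For small $\delta$, then, no stage is skipped. By Lemma 9, $T$ suits every stage, and $p_j=k_j\ell_j\ge2T\ell_j$ for all $j$. Lemma 8 with $J=1$ gives
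$$\mathbb E_\nu[\tau_\delta]\le(1+24/k_1)TL+O(\sqrt L).$$
Let $\delta\to0$ and then $T\downarrow\overline T(\nu)$. ∎

*Proof of Theorem 4.* Correctness is Lemma 5. Assume $T^\star(\nu)<\infty$ and fix $T>T^\star(\nu)$.

Each $\mathrm{Alt}(S)$ contains a point of $[\vartheta,1-\vartheta]^{K\times d}$. By (6) and Lemma 3, every $\mathcal K(\nu_a,\cdot)$ is at most $\log(1/\vartheta)$ there. Hence $T\ge1/b_j$, and (4) gives $K\le\varepsilon T\ell_j$. So $T$ suits every stage.

We have $b_{j+1}=b_j+2\log2$ and $b_j\ge9\log2$, so $p_j/\ell_j$ increases to infinity. Let $J$ be the first stage with $p_J\ge2T\ell_J$. Since $T\ell_1\ge14$, we have $J>1$, and therefore $p_J\le4T\ell_J$. Together with $1/\varepsilon\le14L$, this gives
$$b_J\le O\big(\log(KdL\sigma(2+T)/\vartheta)\big)+4\log b_J .$$
Hence $b_J=O(\log(KdL\sigma(2+T)/\vartheta))$. Lemma 8 yields
$$\mathbb E_\nu[\tau_\delta]\le T\big(L+24\varepsilon L+11K\ell_J\big).$$
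By (4), $\varepsilon L\le(K^2d)^{1/3}L^{2/3}$ and $K\ell_J\le100\,b_J^2\big(196K^2d+(K^2d)^{1/3}L^{2/3}\big)$. Let $T\downarrow T^\star(\nu)$. ∎

## F LOWER BOUND

*Proof of Theorem 1.* We prove the second claim. The first follows from the same argument with $\mathrm{Alt}(S)$ in place of its closure, in which case Step 2 reduces to $\delta$-correctness. We may assume $\overline T(\nu)>0$. Fix $\gamma>1/\overline T(\nu)$ and an answer $S$.

*Step 1: a finite mixture of alternatives.* Consider the vectors $(\mathrm{KL}(\nu_a,\kappa_a))_a$ with $\kappa\in\overline{\mathrm{Alt}}(S)$ and all entries finite. They form a nonempty set. If its convex hull missed $(-\infty,\gamma)^K$, separation would give $w\in\triangle_K$ whose inner product with each of these vectors is at least $\gamma$. Mixing $w$ slightly with the uniform vector would then contradict $\gamma>1/\overline T(\nu)$.

So there are $\kappa^1,\dots,\kappa^m\in\overline{\mathrm{Alt}}(S)$ with finite divergences, and a probability vector $q$, such that $\sum_iq_i\mathrm{KL}(\nu_a,\kappa^i_a)<\gamma$ for every $a$.

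*Step 2: correctness passes to the closure.* Fix $t$, and define the algorithm arbitrarily once it observes $\infty$. Let $E$ be the event that it returns $S$ within $t$ rounds, and that its rewards are finite and form a continuity point of the corresponding $\pi_{\mathbf a,S}$. By regularity, $\mathbb P_\nu(E)$ is the probability of returning $S$ within $t$ rounds.

Let $\underline\pi_{\mathbf a,S}$ be the lower semicontinuous envelope of $\pi_{\mathbf a,S}$, extended by $0$ where some reward is $\infty$. It is lower semicontinuous on the compactified space. It is at most $\pi_{\mathbf a,S}$, with equality at continuity points.

If $\kappa^{(l)}\in\mathrm{Alt}(S)$ converges to $\kappa^i$, then the product laws converge weakly. Summing over arm sequences of length at most $t$, the portmanteau theorem gives
$$\mathbb P_{\kappa^i}(E)\le\sum_{\mathbf a}\int\underline\pi_{\mathbf a,S}\,d\bigotimes_s\kappa^i_{a_s}\le\liminf_l\sum_{\mathbf a}\int\pi_{\mathbf a,S}\,d\bigotimes_s\kappa^{(l)}_{a_s}\le\delta .$$

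*Step 3: change of measure.* This step follows Degenne and Koolen (2019). Put
$$Z^i=\sum_{s\le\tau_\delta}\log\frac{d\nu_{a_s}}{d\kappa^i_{a_s}}(X_s),\qquad g_a=\sum_iq_i\log\frac{d\nu_a}{d\kappa^i_a}.$$
Each $g_a$ is $\nu_a$-integrable with mean less than $\gamma$. Let $X_{a,l}$ be the $l$-th reward of arm $a$. By the strong law of large numbers,
$$W=\sum_a\sup_{n\ge0}\sum_{l\le n}\big(g_a(X_{a,l})-\gamma\big)$$
is almost surely finite. Its law depends neither on the algorithm nor on $\delta$.

On $E$ we have $\min_iZ^i\le\sum_iq_iZ^i\le\gamma t+W$. For every $v>0$, therefore,
$$\mathbb P_\nu(E)\le\mathbb P_\nu(W>v)+\sum_i\mathbb P_\nu(E,\ Z^i\le\gamma t+v)\le\mathbb P_\nu(W>v)+m\,\delta\,e^{\gamma t+v}.$$
Take $t=(1-2\xi)L/\gamma$ and $v=\xi L$, with $\xi\in(0,1/2)$. The right side tends to $0$ with $\delta$. Summing over the finitely many answers gives $\mathbb P_\nu(\tau_\delta\le t)\to0$. Let $\xi\downarrow0$ and $\gamma\downarrow1/\overline T(\nu)$. ∎

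**The Example of Section 1.** The model consists of the pairs of laws with distinct means that are uniform on subsets of $[0,1]$ of measure $1/2$. Two distinct laws of this kind have infinite divergence, so $T^\star=0$.

The uniform laws on the odd and on the even intervals of a fine grid have distinct means, and both converge to the uniform law $U$ on $[0,1]$. So $(U,U)$ lies in the closure of both alternatives, and $\mathrm{KL}(\nu_a,U)=\log2$.

All densities are at most $2$. By approximation in $L^1$, integrals of bounded measurable functions converge along these sequences. Step 2 thus holds without regularity, with $E$ the whole event of returning $S$ within $t$ rounds. Step 3 then gives the bound $1/\log2$ for all algorithms.

## G CLOSURE OF THE ALTERNATIVE

*Proof of Theorem 3.* Let $\kappa\in\overline{\mathrm{Alt}}(S)$ have finite divergence from $\nu$ on every arm. It suffices to find members of $\mathrm{Alt}(S)$ whose divergences exceed those of $\kappa$ by arbitrarily little.

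The set of means of $\mathcal D$ is convex in all four cases. After passing to a subsequence, $\kappa$ is a limit of instances whose mean matrices lie in a single convex set $C_0$ with two properties. Every matrix in $C_0$ is the mean of an instance in $\mathcal D^K$, and every such instance lies in $\mathrm{Alt}(S)$.

*The limit stays in the class.* We show that $\kappa\in\mathcal D^K$ and that its mean matrix $\lambda$ lies in the closure of $C_0$.

- Classes (b) and (c) are weakly compact and uniformly integrable, which gives both facts.
- In class (d), unbounded means would force $\kappa_a=\delta_\infty$, which has infinite divergence from $\nu_a$. With bounded means, Fatou's lemma and uniform integrability give both facts.
- In class (a), unbounded means or covariances again force $\kappa_a=\delta_\infty$. So the parameters converge along a subsequence. The limiting covariance is nonsingular because $\nu_a\ll\kappa_a$.

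Take $\lambda'$ in the relative interior of $C_0$. Then $\lambda+\xi(\lambda'-\lambda)\in C_0$ for all $\xi\in(0,1]$. It remains to move the means by this small amount at a small cost in divergence.

*Classes (a), (b) and (c).* In class (a), translate each $\kappa_a$. The divergence is continuous in the mean.

Classes (b) and (c) are convex. Let $\kappa'\in\mathcal D^K$ have mean matrix $\lambda'$. The mixture $(1-\xi)\kappa+\xi\kappa'$ increases each divergence by at most $-\log(1-\xi)$.

*Class (d).* Fix an arm and write $P=\nu_a$ and $Q=\kappa_a$. After an affine change of variables, $\Sigma=I$ and $Q$ has mean $0$. For $s\in(0,1)$, let $g(x)=e^{-s\|x\|^2}$ and define
$$Q'=gQ+(1-\mathbb E_Qg)\,\delta_z,\qquad Q_v=(1-s)Q'+s\,\delta_{v/s}.$$
Here $z$ is the barycenter of $(1-g)Q$, or $0$ if that measure vanishes. The law $Q_v$ has mean $v$. Since $Q_v\ge(1-s)gQ$,
$$\mathrm{KL}(P,Q_v)\le\mathrm{KL}(P,Q)+s\,\mathbb E_P\|X\|^2-\log(1-s).$$
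The excess tends to $0$ with $s$. So it suffices to show that, for fixed $s$, the law $Q_v$ lies in the class for all small $v$. Let $f_v(u)=\log\mathbb E_{Q_v}e^{u^\top(X-v)}$.

First consider large $u$. With $c=2s/(1+2s)$ we have $u^\top x-s\|x\|^2\le(1-c)u^\top x+c^2\|u\|^2/(4s)$. Hence
$$\int e^{u^\top x}g(x)\,dQ(x)\le\exp\Big(\frac{\|u\|^2}{2+4s}\Big).$$
The two atoms and the centering contribute only exponentials of linear functions of $u$. So there is $R_0$ such that $f_v(u)\le\|u\|^2/2$ whenever $\|u\|\ge R_0$ and $\|v\|\le1$.

Now consider $\|u\|\le R_0$. By Jensen's inequality, the moment generating function of $Q'$ is at most that of $Q$. On this ball, for some $c'>0$,
$$f_0(u)\le\log\big((1-s)e^{\|u\|^2/2}+s\big)\le(1-c')\|u\|^2/2 .$$
Each $f_v$ vanishes at $0$ together with its gradient, and $\nabla^2f_v\to\nabla^2f_0$ uniformly on the ball as $v\to0$. By Taylor's formula, $f_v(u)\le\|u\|^2/2$ on the ball for all small $v$. ∎
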